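# SAMPLED LOCK-IN: RANDOM ACCESS BARRIERS IN ON-POLICY LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An on-policy learner that abandons a weak behavior also loses the samples from which that behavior could improve. In the canonical model of this *selection–development lock-in*, the expected-update flow of GRPO is known to need time $\exp[(\rho/2+o(1))/q_0]$, where $q_0$ is the initial competence and $\rho$ is the ratio of the two learning rates. We determine the barrier for the sampled algorithm itself, uniformly over bounded learning rates $\eta$. A run can be coupled to an explicit random variable $W\in(0,1)$ so that its learning time satisfies $\log(\eta T)=\rho W/q_0$ up to a logarithmic error. Letting $\eta\to0$ recovers the known theorem with a sharper remainder. At every fixed learning rate, however, the exponent remains random. The expected time is $\exp[(\rho+o(1))/q_0]$, twice the known exponent, and we determine it up to a constant factor. Optimal restarting reduces the cost to $\exp[\Theta(\log^2(1/q_0))]$. One explicit function describes both transitions, which occur at $\eta\asymp q_0$. We also give a stochastic counterpart of the exponential barrier for general learners.

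## 1 INTRODUCTION

Group-based policy gradient methods such as GRPO train a model on its own samples (Shao et al., 2024). When a behavior is penalized, it is sampled less often, and further learning about it slows down. How long does such a learner take to develop a behavior that starts out poor but could become optimal?

Anonymous (2027) named this effect selection–development lock-in (SDL) and analyzed it in a three-outcome model. Their main result, Theorem 2 of that paper, concerns the differential equation in which each GRPO update is replaced by its expectation. As the initial competence $q_0$ tends to zero, the minimum support and the reversal time of that equation satisfy

$$-\log p_{\min}\sim\frac{\rho}{2q_0},\qquad \log T_{\rm rev}\sim\frac{\rho}{2q_0}.\tag{1}$$

They examine the sampled algorithm by simulation.

Replacing updates by expectations requires many events of each relevant type. At a fixed learning rate, this requirement fails exactly where the barrier forms. Competence can double after a bounded number of successes, however small $q_0$ is, and the first few doublings account for most of the support loss. The timing of a few successes therefore changes the leading term of $\log T_{\rm rev}$.

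We first represent these successes by a Poisson process and express the whole valley through one functional of it. The representation is uniform in the learning rate and accurate in exponential moments. We then use it to study typical runs, the unlucky runs that determine the expected cost, and the lucky runs that restarting exploits.

We make three contributions. (1) We prove a strong approximation for the sampled algorithm that implies Eq. (1) and also covers unnormalized advantages and the time to near-optimal reward. (2) We find the typical, expected, and restarted costs, together with the learning-rate thresholds at which each departs from Eq. (1). (3) We show that a random coefficient also governs a class of general learners with phase exponent $\delta>1$.

## 2 Related Work

**Lock-in and support loss.** The model, the rare-support mechanism, and the exponents $\delta,\gamma$ are due to Anonymous (2027), whose time estimates concern mean dynamics. Zhou & Li (2026) also separate access to a family of solutions from success within it. *What Verified RL Cannot See* (2026) bounds the recovery time of a rare answer from below by the order of its inverse probability. Here the access probability itself falls during recovery, and we seek the distribution of the resulting exponential delay.

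**Stochastic policy gradients.** Constant-step methods converge globally in bandits and finite-horizon MDPs (Mei et al., 2023; Robertson et al., 2025). Sampling noise has been studied through diffusion approximations (Lattimore, 2026; Rad et al., 2026). Exponential lower bounds are known for exact gradients (Li et al., 2023) and for outcome-based post-training (Mousavi-Hosseini & Erdogdu, 2026). These results do not give the law of the SDL barrier, whose limit at a fixed learning rate is driven by jumps.

**Related probabilistic limits.** Exponential functionals of subordinators are absorption times of self-similar Markov processes (Lamperti, 1972; Bertoin & Yor, 2005). Gnedin et al. (2006) obtain them as limits of discrete structures built from a subordinator. Haas & Miermont (2011) prove convergence, with all polynomial moments, of the absorption times of non-increasing integer Markov chains. We take the form of our limit from this literature, and Theorem 4 adapts that mechanism. Sampling time is exponential in such an absorption time, so those limit theorems determine neither its mean nor its restart cost. Our coupling supplies the necessary exponential control, in two dimensions and uniformly in the learning rate. The restart framework is that of Luby et al. (1993).

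## 3 Problem Formulation

### 3.1 Sampled group updates

A rollout is a success $X^+$, a failure $X^-$, or a competitor $Y$, with probabilities $pq$, $p(1-q)$, and $1-p$. The rewards are $1$, $0$, and $b\in(0,1)$. The *support* of $X=\{X^+,X^-\}$ is $p=\sigma(\ell)$ and its *competence* is $q=\sigma(h)$, where $\sigma$ is the logistic function.

Each update draws $G\ge2$ independent rollouts and uses advantages $(r_j-\bar r)/s$. The scale $s$ is any function of the group composition that is positive when the rewards are not all equal. Groups with equal rewards give no update, and all other groups are *active*. GRPO takes $s$ to be the standard deviation. A constant $s$ gives the unnormalized and leave-one-out estimators.

For a group with $k$ successes and $m$ failures, let $G\alpha(k,m)$ be the total advantage of the successes and $-G\beta(k,m)$ that of the failures. The advantages sum to zero, so the score update with learning rates $\rho\eta$ and $\eta$ is

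$$\ell\leftarrow\ell+\rho\eta(\alpha-\beta),\qquad h\leftarrow h+\eta\,[\alpha(1-q)+\beta q].\tag{2}$$

We use only the following properties: $\alpha,\beta\ge0$, with $\alpha>0$ exactly when $0<k<G$ and $\beta>0$ exactly when $0<m<G$.

A *singleton* is a group with $k+m=1$. Put

$$a_+=\eta\alpha(1,0),\qquad a_-=\eta\beta(0,1),\qquad \chi=\frac{a_+}{a_-},\qquad w_*=\frac1{1+\chi}.$$

For GRPO, $a_+=a_-=\eta\sqrt{G-1}/G$ and $w_*=1/2$. For a constant scale, $w_*=b$.

### 3.2 Times and conventions

Let $T_{\rm rev}$ be the number of groups drawn until *maturity*, meaning $q\ge1/2$. Let $N$ be the number of these that are active, and let $p_{\min}$ be the minimum support up to that time. For fixed $\varepsilon\in(0,1/2]$, let $T_\varepsilon\ge T_{\rm rev}$ be the number of groups until $pq\ge1-\varepsilon$. Statements about $T$ hold for both $T_{\rm rev}$ and $T_\varepsilon$. The product $\eta T$ is measured in the time units of the expected-update flow.

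Fix $p_0\in(0,1)$, $\rho>0$, and any $\bar\eta<\infty$. Throughout, $\eta\in(0,\bar\eta]$, $q_0$ is sufficiently small, and $L=\log(1/q_0)$. Positive constants $c,C$ may depend on the fixed parameters and on a moment order. They never depend on $q_0$, and they depend on $\eta$ only where $\eta$ is declared fixed.

### 3.3 The random support valley

Consider the odds against success, $u=(1-q)/q$, when $q$ is small. A singleton failure subtracts about $a_-$ from $u$, while a singleton success multiplies it by about $e^{-a_+}$. This suggests the following variable. For a unit-rate Poisson process $\Pi$, define

$$W=\int_0^\infty\exp\{-s-a_+\Pi(s/a_-)\}\,ds.\tag{3}$$

We use a formula of Carmona, Petit and Yor (see Bertoin & Yor, 2005, Theorem 2(i)). If $\xi$ is a nonzero subordinator with $\mathbb Ee^{-\theta\xi_s}=e^{-s\Phi(\theta)}$, then

$$\mathbb E\Big(\int_0^\infty e^{-\xi_s}ds\Big)^n=\frac{n!}{\Phi(1)\cdots\Phi(n)},\tag{4}$$

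and these moments determine the law. For $W$ we have $\Phi(\theta)=\theta+(1-e^{-a_+\theta})/a_-$, so

$$\mathbb EW=\frac1{\Phi(1)}>w_*,\qquad \operatorname{Var}W=\frac{(1-e^{-a_+})^2}{a_-\Phi(1)^2\Phi(2)}=\Theta(\eta).\tag{5}$$

**Theorem 1 (Sampled support valley and learning time).** *For every $\eta\in(0,\bar\eta]$, the run and $W$ can be constructed on one probability space with the following property. Let $Z$ be any of*

$$\log(\eta T)-\frac{\rho W}{q_0},\qquad -\log p_{\min}-\frac{\rho W}{q_0},\qquad a_-N-\frac{W}{q_0}.$$

*Then, for each $r>0$, almost surely*

$$\mathbb E\big[|Z|\bigm|W\big]\le CL,\qquad \mathbb E\big[e^{rZ}\bigm|W\big]\le q_0^{-C}.\tag{6}$$

*If $\eta\le Bq_0$ for a fixed $B$, the second bound also holds for each $r<0$.*

The proof reads the outcomes of singletons from $\Pi$ and follows a potential equal to $u$ times the functional (3) of the unread part of $\Pi$. A singleton failure lowers this potential by $a_-$, and a singleton success leaves it unchanged, in both cases up to a multiple of the increment of $h$. These errors sum to $O(L)$ on every path. The remaining groups have little effect once support is rare. Appendices A and B give the proof.

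Jensen's inequality supplies a lower bound matching Eq. (6). Hence, for $r>0$ and uniformly in $\eta$,

$$\boxed{\ \log\mathbb E(\eta T)^r=\log\sum_{n\ge0}\frac{(r\rho/q_0)^n}{\Phi(1)\cdots\Phi(n)}+O(L).\ }\tag{7}$$

## 4 THEORETICAL ANALYSIS

Different parts of the law of $W$ control different notions of cost. In this section $q_0\to0$, and $\eta$ may vary with $q_0$.

### 4.1 Typical runs: fluctuations of the valley

**Corollary 1 (Range of validity of the mean field).**

*(a) For fixed $\eta$, $q_0(\log T,-\log p_{\min})\Rightarrow\rho(W,W)$ and $q_0\mathbb E\log T\to\rho\,\mathbb EW>\rho w_*$.*

*(b) $q_0\log(\eta T)\to\rho w_*$ in probability if and only if $\eta\to0$.*

*(c) If $q_0^2L^2\ll\eta\ll1$, then*

$$\frac{q_0\log(\eta T)-\rho w_*}{\rho\sqrt{a_-}}\Rightarrow\mathcal N\Big(0,\frac{\chi^2}{2(1+\chi)^3}\Big).$$

*(d) $\log(\eta T)=\rho w_*/q_0+O_{\mathbb P}(L)$ if and only if $\eta=O(q_0^2L^2)$.*

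*(e) For the expected-update flow, both $-\log p_{\min}$ and the logarithm of the maturity time equal $\rho w_*/q_0+O(L)$.*

Part (e) follows by sending $\eta\to0$ first. It contains Eq. (1) and replaces the $o(1/q_0)$ error in log time by $O(L)$. Appendix C proves all five parts.

The simulations of Anonymous (2027) use $\eta=0.2$. For $G=8$, Eq. (5) gives $\mathbb EW\approx0.508$ and a standard deviation of about $0.064$. This is consistent with the slopes near $1/2$ that they report. Part (a) shows that the relative spread between runs persists as $q_0\to0$.

### 4.2 Unlucky runs: the expected cost

The map $\phi_\chi(y)=y+1-e^{-\chi y}$ is an increasing, strictly concave bijection of $\mathbb R$. Define

$$g_\chi(v)=\frac{\phi_\chi^{-1}(v)}v,\qquad \psi_\chi(v)=\int_0^1g_\chi(sv)\,ds,\tag{8}$$

with $g_\chi(0)=w_*$. The function $\psi_\chi$ increases strictly from $\psi_\chi(-\infty)=0$ through $\psi_\chi(0)=w_*$ to $\psi_\chi(\infty)=1$.

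**Theorem 2 (Moments of the learning time).**

*(a) If $a_-/q_0\to\lambda\in[0,\infty]$, then for every real $r\ne0$,*

$$\frac{q_0}r\log\mathbb E(\eta T)^r\longrightarrow\rho\,\psi_\chi(r\rho\lambda).\tag{9}$$

*(b) For fixed $\eta$ and $r>0$,*

$$\boxed{\ \mathbb ET^r=\Theta\Big(q_0^{\,1/a_--r\rho(1+a_-/2)}\;e^{r\rho/q_0}\Big).\ }\tag{10}$$

Thus the flow predicts the exponent of the expected time if and only if $\eta=o(q_0)$. When $\eta\gg q_0$, the true exponent is larger by a factor of $2$ for GRPO and by a factor of $1/b$ for unnormalized advantages.

Part (a) combines Theorem 1 with two-sided bounds on the Laplace transform of $W$ (Appendix C). The lower bound in (b) comes from runs that mature without seeing a single success, which have only polynomially small probability. A supermartingale gives the matching upper bound (Appendix D).

### 4.3 Lucky runs: the cost with restarts

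A restart strategy abandons unfinished runs and begins again from $(p_0,q_0)$ with fresh samples. Its cost is the total number of groups until some run reaches the target. The best fixed cutoff has expected cost

$$\mathcal R=\inf_{t\in\mathbb N}\frac{\mathbb E\min(T,t)}{\mathbb P(T\le t)}.$$

No sequence of predetermined cutoffs does better (Luby et al., 1993).

**Theorem 3 (Restart complexity).**

*(a) If $a_-/q_0\to\lambda\in[0,\infty]$, then $q_0\log(\eta\mathcal R)\to\rho\,\psi_\chi(-\rho\lambda)$.*

*(b) For fixed $\eta$, $\mathcal R=\exp[\Theta(L^2)]$. The lower bound also holds for strategies that observe the run when deciding to restart.*

The proof compares $\mathcal R$ with $1/\mathbb E[1/T]$. The lower bound in (b) shows that a fast run needs order $L$ successes, each of polynomially small probability (Appendix E). Table 1 collects the regimes.

Table 1: **Three costs of lock-in for GRPO.** Entries are limits of $(q_0/\rho)\log(\eta\cdot\text{cost})$. The expected-update flow gives $1/2$ throughout.

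| Learning rate | Typical time $T$ | Expected time $\mathbb ET$ | Restart cost $\mathcal R$ |
|---|---|---|---|
| $\eta\ll q_0$ | $1/2$ | $1/2$ | $1/2$ |
| $a_-/q_0\to\lambda\in(0,\infty)$ | $1/2$ | $\psi_1(\rho\lambda)\in(\frac12,1)$ | $\psi_1(-\rho\lambda)\in(0,\frac12)$ |
| $q_0\ll\eta\ll1$ | $1/2$ | $1$ | $0$ |
| $\eta$ fixed | $W$ (random) | $1$ | $0$ |

### 4.4 General learners: the exponents δ and γ

Now observe an arbitrary learner at successive learning opportunities $i=0,1,\dots$. Its history $\mathcal F_i$ may include shared parameters and optimizer state. Assume that $p_0$ is fixed and $q_i$ is nondecreasing, and write $\ell_i=\operatorname{logit}p_i$. In this subsection, $N$ is the first index with $q_i\ge q_I$ for a fixed $q_I\in(0,1)$, and $p_{\min}=\min_{i\le N}p_i$. The wait for opportunity $i+1$ is $H_i$, and $T=\sum_{i<N}H_i$. For $d=\delta-1>0$, set

$$\Phi_i(\theta)=q_i^{-d}\,\mathbb E\big[1-(q_i/q_{i+1})^\theta\bigm|\mathcal F_i\big],\qquad \mu_i=\mathbb E[\ell_i-\ell_{i+1}\mid\mathcal F_i].$$

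**Theorem 4 (Random supercritical barrier).** *Let $\mu>0$, $\gamma\ge0$, and let $\xi$ be a nonzero subordinator with Laplace exponent $\Phi$. Suppose that:*

1. *for $i<N$, $c\le\Phi_i(d)\le C$ and $|\ell_{i+1}-\ell_i|\le C$;*
2. *for each integer $n\ge1$, $q_0^d\sum_{i<N}\big(|\Phi_i(nd)-\Phi(nd)|+|\mu_i-\mu|\big)\to0$ in probability;*
3. *for $i<N$, $H_i$ is geometric given $\mathcal F_i$, with a parameter $\pi_i$ satisfying $|\log\pi_i-\gamma\log p_i|\le CL$.*

*Then*

$$q_0^{\delta-1}\,(N,\,-\log p_{\min},\,\log T)\Rightarrow(1,\mu,\gamma\mu)\int_0^\infty e^{-(\delta-1)\xi_s}\,ds.\tag{11}$$

*The integral is deterministic if and only if $\xi$ has no jumps.*

For $\xi_s=vs$, the limit for log time is $\gamma\kappa/(\delta-1)$ with $\kappa=\mu/v$. This is the coefficient in Proposition 2 of Anonymous (2027). The coefficient becomes random when jumps of competence by constant factors survive in the limit. Appendix F proves the theorem by moments and verifies its hypotheses for an acceptance-based learner with any integer $\delta\ge2$.

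## 5 Conclusion

The expected-update flow describes the sampled SDL barrier only at small learning rates. It gives the typical exponent when $\eta\to0$, and the expected and restarted exponents when $\eta=o(q_0)$. At a fixed learning rate, GRPO has a random typical exponent, an expected time with twice the mean-field exponent, and a quasi-polynomial restart cost.

**Limitations and future work.** Theorems 1–3 concern the two-logit model without regularization or momentum. Theorem 4 assumes monotone competence, and we have not verified its hypotheses for neural networks. The constant in the $\Theta(L^2)$ restart exponent is not determined here.

## A Active Groups and Pathwise Bounds

In Appendices A–E, the index $i$ counts active groups, and step $i$ leads from state $i$ to state $i+1$. The probability $\pi$ that a group is active satisfies

$$\max\{Gp(1-p)^{G-1},\ pq(1-pq)\}\le\pi\le Gp.\tag{12}$$

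The lower bounds count singletons, and groups whose first rollout is $X^+$ and whose second is not. Conditionally on a group being active, it follows that

$$\mathbb P(\text{singleton})\ge(1-p)^{G-1},\quad \mathbb P(k\ge1)\le\frac q{(1-p)^{G-1}},\quad \mathbb P(k\ge1,\ k+m\ge2)\le\frac{Gpq}{(1-p)^{G-1}}.\tag{13}$$

Given the sequence of active groups, the holding times $H_i$ are independent geometric variables with parameters $\pi_i$, and $T_{\rm rev}=\sum_{i<N}H_i$. A geometric variable satisfies $\|H\|_r\le C/\pi$ for each $r\ge1$.

Write

$$\Delta_i=h_{i+1}-h_i,\qquad u_i=e^{-h_i},\qquad S_i=\eta\sum_{j<i}\alpha_j,\qquad D_i=\eta\sum_{j<i}\beta_j.$$

Every active group has $c\le\alpha+\beta\le C$. For $i<N$ we have $q_i<1/2$, so $c\eta q_i\le\Delta_i\le C\eta$ and $\Delta_i\ge\eta\alpha_i/2$. Also $0\le h_N\le C$. Therefore, on every path,

$$\sum_{i<N}\Delta_i=L+O(1),\qquad cL\le\eta N\le CL/q_0,\qquad S_N\le CL.\tag{14}$$

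In particular $\eta T\ge1$. Since $\ell_i=\ell_0+\rho(S_i-D_i)$ and $D_i$ is nondecreasing,

$$-\log p_{\min}=\rho D_N+O(L).\tag{15}$$

Moreover $S_i+D_i\ge c\eta i$, so $\ell_i\le CL-c\eta i$ for $i\le N$. Hence there is a deterministic integer $\nu\le CL/\eta$ such that

$$p_i\le\tfrac12e^{-c\eta(i-\nu)}\qquad(\nu\le i\le N).\tag{16}$$

Finally, $u_iq_i\le1$ gives

$$0\le u_i-u_{i+1}\le u_i\Delta_i\le C\eta\,(1+u_i\mathbf 1_{k_i\ge1}).\tag{17}$$

## B Proof of the Strong Approximation

### B.1 The coupling

Take $\Pi$ and an independent supply of auxiliary randomness. We keep a cursor $x_i$, starting at $0$. At each step, use auxiliary randomness to decide whether the active group is a singleton.

If it is a singleton and $\nu\le i<N$, put $\lambda_i=-\log(1-q_i)$ and examine $(x_i,x_i+\lambda_i]$ from left to right.

- If the interval has no point of $\Pi$, declare a failure and move the cursor to its right end.
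- Otherwise, declare a success and move the cursor to the first point.

In all other cases, draw the composition from its conditional law using auxiliary randomness, and leave the cursor in place. Holding times are also drawn using auxiliary randomness.

Given the auxiliary randomness, each $x_i$ is a stopping time for $\Pi$, and the first $i$ steps depend on $\Pi$ only through $[0,x_i]$. By the strong Markov property, each singleton succeeds with conditional probability $1-e^{-\lambda_i}=q_i$. The run therefore has the correct law.

Let $\mathcal G_i$ be generated by the first $i$ active groups and *all* of $\Pi$. Then $W$ is $\mathcal G_0$-measurable. Conditioning on $\mathcal G_i$ does not change the transition law for $i<\nu$ or $i\ge N$. It never changes the probability of a non-singleton composition.

### B.2 A telescoping potential

Define

$$\mathcal W(x)=\int_0^\infty e^{-s-a_+[\Pi(x+s/a_-)-\Pi(x)]}ds\in(0,1],\qquad P_i=u_i\mathcal W(x_i).$$

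Fix $\nu\le i<N$, and drop the index $i$ from $u,q,\lambda$.

*Singleton failure.* Here $\mathcal W(x_i)=1-e^{-a_-\lambda}+e^{-a_-\lambda}\mathcal W(x_{i+1})$ and $\Delta_i=a_-q$. Using $uq=1-q$ and $\lambda=q+O(q^2)$,

$$P_i-P_{i+1}=u(1-e^{-a_-\lambda})+u(e^{-a_-\lambda}-e^{-a_-q})\mathcal W(x_{i+1})=a_-+O(\eta q)=a_-+O(\Delta_i).$$

*Singleton success.* Put $y=x_{i+1}-x_i\le\lambda$. Then

$$P_i-P_{i+1}=u(1-e^{-a_-y})+u\big(e^{-a_-y-a_+}-e^{-a_+(1-q)}\big)\mathcal W(x_{i+1}).$$

Since $u\lambda=u\log(1+1/u)\le1$, the absolute value is at most $2a_-+a_+$. This is $O(\Delta_i)$ because $\Delta_i\ge a_+/2$.

*Other groups.* The cursor does not move, so $0\le P_i-P_{i+1}\le u_i-u_{i+1}$.

Among steps $\nu\le i<N$, let $F$ count the singleton failures and $M$ the non-singletons. Define

$$Q=(u_0-u_{\nu\wedge N})+\sum_{\nu\le i<N}(u_i-u_{i+1})\mathbf 1_{k_i+m_i\ge2}.$$

We have $P_{\nu\wedge N}=u_{\nu\wedge N}W$, $P_N\le1$, and $u_0=1/q_0-1$. Summing the three cases and using Eq. (14) gives

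$$W/q_0-Q-CL\le a_-F\le W/q_0+CL.$$

The first $\nu$ steps contribute $O(L)$ to each of $D_N$ and $a_-N$. There are at most $S_N/a_+$ singleton successes before maturity. Thus both $D_N$ and $a_-N$ lie between $a_-F$ and $a_-F+C(L+\eta M)$. With Eq. (15), the second and third choices of $Z$ in Theorem 1 satisfy

$$-C(L+Q)\le Z\le C(L+\eta M).\tag{18}$$

### B.3 The remainders

We use an elementary bound. Suppose $X_i\ge0$ is $\mathcal G_{i+1}$-measurable and $\mathbb E[X_i\mid\mathcal G_i]\le b_i$ for deterministic $b_i$. Then $\mathbb E[\sum X_i\mid\mathcal G_0]\le\sum b_i$. If also $X_i\le C$, then $e^{sX_i}\le1+C'X_i$ for fixed $s>0$, and iterated conditioning gives

$$\mathbb E\big[e^{s\sum X_i}\bigm|\mathcal G_0\big]\le e^{C'\sum b_i}.\tag{19}$$

For $\eta M$, Eqs. (13) and (16) allow $b_i=C\eta e^{-c\eta(i-\nu)}$ for $i\ge\nu$. These sum to $O(1)$. So $\eta M$ has bounded conditional exponential moments of every order.

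By Eqs. (13), (16), and (17), the same $b_i$ work for the sum in the definition of $Q$. For the first term of $Q$, let $\zeta\le N$ be the first index with $u_\zeta\le u_0/2$. Considering $\zeta\le\nu$ and $\zeta>\nu$ separately shows that

$$u_0-u_{\nu\wedge N}\le2\sum_{i<\nu\wedge\zeta}(u_i-u_{i+1}).$$

For $i<\zeta$ we have $S_i\le2\log2$, so $p_i$ is bounded away from $1$. Equations (13) and (17) then bound the conditional mean of each summand by $C\eta$. Since $\eta\nu\le CL$, we obtain $\mathbb E[Q\mid\mathcal G_0]\le CL$.

If $\eta\le Bq_0$, all the summands are bounded, by Eq. (17). Equation (19) then gives $\mathbb E[e^{sQ}\mid\mathcal G_0]\le e^{CL}$. Together with Eq. (18), this proves Theorem 1 for $p_{\min}$ and $N$.

### B.4 Recovery after maturity

**Lemma 1.** *From any state with $q\ge1/2$ and support $p$, $\|T_\varepsilon\|_r\le C/(\eta p)$ for each $r\ge1$.*

*Proof.* Fix $\bar q\in[1-\varepsilon/2,1)$, to be chosen below. While $q<\bar q$, every active group raises $h$ by at least $c\eta$. This first stage thus has at most $C/\eta$ active groups and changes $\ell$ by $O(1)$. By Eq. (12), $\pi_i\ge cp$ throughout it. Its duration has $L^r$ norm at most $C/(\eta p)$.

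The second stage lasts until $p_i\ge1-\varepsilon/2$, at which point the target has been reached. During it $\pi_i\ge cp_i$, so an active group contains a failure with probability at most $C(1-\bar q)$, where $C$ does not depend on $\bar q$. An active group without a failure raises $\ell$ by at least $c\eta$. No group lowers it by more than $C\eta$. For $\bar q$ close enough to $1$, uniformly in $\eta\le\bar\eta$,

$$\mathbb E\big[e^{-r(\ell_{i+1}-\ell_i)}\bigm|\text{past}\big]\le1-c\eta.$$

Within this stage $1/\pi_i\le Ce^{-\ell_i}$. Its $j$th holding time, set to zero once the stage has ended, therefore has $r$th moment at most $Cp^{-r}(1-c\eta)^j$. Summing by Minkowski's inequality proves the lemma. □

### B.5 From depth to time

Put $X=\eta Tp_{\min}$. For $i<N$, Eq. (12) gives $\pi_i\ge p_{\min}q_0/2$. By Minkowski's inequality, Eq. (14), and Lemma 1,

$$\mathbb E[X^r\mid\mathcal G_N]\le(CL/q_0^2)^r\le e^{CL}\tag{20}$$

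for $r\ge1$. Jensen's inequality extends this to $0<r<1$.

For negative moments, let $n=\lceil1/\eta\rceil$, which is at most $N$ by Eq. (14). Each step changes $\log p_i$ by at most $C\eta$. Hence there are $n$ indices $i<N$ near the minimizing index with $\pi_i\le C_1p_{\min}$.

If $C_1p_{\min}>1/2$, then $X\ge1/(2C_1)$. Otherwise, each of these $n$ holding times satisfies $\mathbb P(H_i>t\mid\mathcal G_N)\ge e^{-2C_1p_{\min}t}$. Then $X$ stochastically dominates $\Gamma_n/(2C_1n)$, where $\Gamma_n$ is a sum of $n$ independent unit exponentials. For fixed $s>0$, the quantity $\mathbb E(\Gamma_n/n)^{-s}=n^s\Gamma(n-s)/\Gamma(n)$ is bounded over integers $n\ge2s$. Thus

$$\mathbb E[X^{-s}\mid\mathcal G_N]\le C\qquad\text{whenever }\lceil1/\eta\rceil\ge2s.\tag{21}$$

This always applies with $s=1/2$. It applies with any fixed $s$ when $\eta\le Bq_0$ and $q_0$ is small.

By Jensen's inequality,

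$$\mathbb E[|\log X|\mid\mathcal G_N]\le2\log\mathbb E[X^{1/2}+X^{-1/2}\mid\mathcal G_N]\le CL.$$

Now write $\log(\eta T)=-\log p_{\min}+\log X$ and condition first on $\mathcal G_N$. Equations (20) and (21) transfer the bounds for $p_{\min}$ to $T$. This completes the proof of Theorem 1. □

## C The Barrier Variable and Learning-Rate Regimes

### C.1 Laplace-transform bounds

**Lemma 2.** *Let $\chi'=(1-e^{-a_+})/a_-$. For every real $z$,*

$$z\,\psi_{\chi'}(a_-z)\le\log\mathbb Ee^{zW}\le z\,\psi_{\chi'}(a_-e^{a_+}z).\tag{22}$$

*Proof.* Let $f(z)=\log\mathbb Ee^{zW}$ and $\tilde z=e^{-a_+}z$. By Eq. (4), the Taylor coefficients of the entire function $e^f$ satisfy $\Phi(n)c_n=c_{n-1}$. Multiplying by $z^n$ and summing gives

$$a_-z=a_-zf'(z)+1-e^{-[f(z)-f(\tilde z)]}.$$

Convexity of $f$ gives, for either sign of $z$,

$$\chi'a_-zf'(\tilde z)\le f(z)-f(\tilde z)\le\chi'a_-zf'(z).$$

In particular $zf'(\tilde z)\le zf'(z)$. Therefore

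$$\phi_{\chi'}\big(a_-zf'(\tilde z)\big)\le a_-z\le\phi_{\chi'}\big(a_-zf'(z)\big).$$

Invert $\phi_{\chi'}$, and replace $z$ by $e^{a_+}z$ in the left inequality. This yields

$$zg_{\chi'}(a_-z)\le zf'(z)\le zg_{\chi'}(a_-e^{a_+}z).$$

Apply this at $sz$ and use $f(z)=\int_0^1zf'(sz)\,ds$. □

The parameter $\chi'=\chi+O(\eta)$ stays in a compact subset of $(0,\infty)$. For $v>0$, the definition of $\phi$ gives

$$1-1/v\le g_{\chi'}(v)\le1,\qquad 0<g_{\chi'}(-v)\le\frac{\log(1+v)}{\chi'v}.$$

Hence, uniformly in $\eta$,

$$\psi_{\chi'}(v)\to1,\qquad \psi_{\chi'}(-v)=O(v^{-1}\log^2v)\qquad(v\to\infty).\tag{23}$$

Inverting the Taylor series of $\phi_{\chi'}$ at zero gives

$$\psi_{\chi'}(v)=\frac1{1+\chi'}+\frac{\chi'^2v}{4(1+\chi')^3}+O(v^2).\tag{24}$$

### C.2 Proof of Corollary 1

Theorem 1 gives $\mathbb E|q_0\log(\eta T)-\rho W|\le Cq_0L$, and likewise for depth. This proves (a). Since $W$ is bounded, $\mathbb EW=w_*+O(\eta)$, and $\operatorname{Var}W=\Theta(\eta)$, it also proves (b).

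For (c), insert $z=t/\sqrt{a_-}$ in Eqs. (22) and (24). As $\eta\to0$, the log moment generating function of $(W-w_*)/\sqrt{a_-}$ tends to $\chi^2t^2/[4(1+\chi)^3]$. The coupling error is negligible because $q_0L=o(\sqrt\eta)$.

The bound $\mathbb E|W-w_*|\le C\sqrt\eta$ proves sufficiency in (d). If $\eta/(q_0L)^2\to\infty$ along a subsequence, pass to a further subsequence on which $\eta$ converges. Part (c) rules out an $O_{\mathbb P}(L)$ error when the limit is zero, and part (b) does so otherwise.

For (e), fix $q_0$ and let $\eta\to0$. The expected update divided by $\eta$ is bounded and Lipschitz in $(\ell,h)$. Over $t/\eta$ groups, the martingale part has variance $O(\eta t)$. Doob's and Gronwall's inequalities give convergence to the flow in probability, uniformly on compact time intervals.

Before maturity the flow has $\dot h>0$ and $|d\ell/dh|\le\rho/q_0$. It thus stays in a compact set and crosses $h=0$ transversally in finite time. Consequently $\eta T_{\rm rev}$ and $p_{\min}$ converge in probability to their flow values, while $W\to w_*$. Fatou's lemma applied to Eq. (6) proves (e). □

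### C.3 Proof of Theorem 2(a)

Lemma 2 gives

$$q_0\log\mathbb Ee^{r\rho W/q_0}\to r\rho\,\psi_\chi(r\rho\lambda).$$

For finite $\lambda$ this uses $\eta\to0$, and for $\lambda=\infty$ it uses Eq. (23). By Eq. (6) and conditional Jensen,

$$\mathbb E(\eta T)^r\ge e^{-CL}\,\mathbb Ee^{r\rho W/q_0}\qquad(r\in\mathbb R).\tag{25}$$

Theorem 1 gives the reverse inequality, with $e^{CL}$, if $r>0$ or $\lambda<\infty$. In the remaining case, $r<0$ and $\lambda=\infty$, the claimed limit is zero, and $\eta T\ge1$ supplies the upper bound on the moment. □

## D Moments at a Fixed Learning Rate

Fix $\eta$ and $r>0$. Write $a=a_-$ and $A(h)=e^{-h}-(1+a/2)h$. An active group with $k=0$ and $x=\eta\beta$ moves $h$ to $h+xq$. Taylor expansion gives

$$A(h)-A(h+xq)=x+\tfrac12x(a-x)q+O(q^2).\tag{26}$$

On every path,

$$\sum_{i<N}q_i^2\le C\sum_{i<N}e^{h_i}\Delta_i\le Ce^{h_N}\le C.\tag{27}$$

The expression in Eq. (10) is of order $\mathcal M=\exp\{r\rho A(h_0)+h_0/a\}$.

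### D.1 Lower bound

Consider the event that every active group before maturity is a singleton failure. On this event the path is deterministic, with $\ell_i=\ell_0-\rho ai$ and $a\sum_{i<N}q_i=h_N-h_0$. By Eqs. (13) and (27), its probability is at least

$$\prod_{i<N}(1-p_i)^{G-1}(1-q_i)\ge ce^{h_0/a}.$$

Summing Eq. (26) with $x=a$ gives $aN=A(h_0)+O(1)$, so $\pi_{N-1}\le Ce^{-\rho A(h_0)}$. The last holding time exceeds $1/(2\pi_{N-1})$ with probability at least $1/2$. Hence $\mathbb ET^r\ge c\mathcal M$.

### D.2 Upper bound

Let $J_i$ count the groups with $k\ge1$ among the first $i$ active groups. For a constant $K$, put

$$\Xi_i=\exp\{r\rho[D_i+A(h_i)]+h_i/a+J_i\}\,(1+e^{\ell_i})^K.$$

A step with $k=0$ lowers $\ell$ by at least $c$, so it lowers $\log(1+e^\ell)$ by at least $cp$. By Eq. (26), the ratio $\Xi_{i+1}/\Xi_i$ is then at most $e^{q+Cq^2-cKp}$ for a singleton, and at most $e^{Cq-cKp}$ otherwise. These constants do not depend on $K$.

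A step with $k\ge1$ raises $h$ by at least $c$ and so lowers $A$ by at least $cu$. Its ratio is at most $C_Ke^{-cu}\le C_K'q^2$.

A non-singleton has conditional probability at most $Gp$. For $i<N$, the conditional mean of the ratio is therefore at most

$$e^{-cKp}\big[(1-q)e^{q+Cq^2}+Cp\big]+C_K'q^2\le e^{C_2q^2},$$

once $K$ is large enough. Thus $\Xi_i\exp(-C_2\sum_{j<i}q_j^2)$, stopped at the bounded time $N$, is a supermartingale. Equation (27) and $0\le h_N\le C$ give

$$\mathbb Ee^{r\rho D_N+J_N}\le C\,\Xi_0\le C\mathcal M.\tag{28}$$

We have $1/p_i\le Ce^{\rho D_i}$. Applying Eq. (12) separately for $p_i\le1/2$ and $p_i>1/2$ gives $1/\pi_i\le Ce^{\rho D_i}+4/q_0$ for $i<N$. All but $J_N$ steps raise $D_i$ by at least $c$. Hence

$$\sum_{i<N}\frac1{\pi_i}+\frac1{p_N}\le C(1+J_N)e^{\rho D_N}+q_0^{-C}.$$

By Minkowski's inequality and Lemma 1 (and Jensen's inequality if $r<1$), the conditional $r$th moment of $T$ is at most a constant times the $r$th power of the right side. Since $(1+J)^r\le Ce^J$, Eq. (28) gives $\mathbb ET^r\le C\mathcal M$. □

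## E Restart Complexity

### E.1 Comparison with a negative moment

For fixed $t$, the functions $\min(T,t)$ and $1/T$ are oppositely monotone in $T$. Chebyshev's association inequality gives

$$\mathbb P(T\le t)\le\mathbb E[\min(T,t)/T]\le\mathbb E\min(T,t)\;\mathbb E[1/T].$$

Thus $\mathcal R\,\mathbb E[1/T]\ge1$, and in particular $\eta\mathcal R\ge1$. Conversely, $T\ge1/\eta$ and $\mathbb P(T\le t)\le t/\mathcal R$, so

$$\mathbb E[1/T]=\int_{1/\eta}^\infty\frac{\mathbb P(T\le t)}{t^2}\,dt\le\frac{1+\log(\eta\mathcal R)}{\mathcal R}.$$

With $y=-\log\mathbb E(\eta T)^{-1}\ge0$, these bounds give $\log(\eta\mathcal R)=y+O(\log(2+y))$. Theorem 2(a) with $r=-1$ proves Theorem 3(a). For fixed $\eta$, Eqs. (22), (23), and (25) give $y=O(L^2)$. This is the upper bound in Theorem 3(b).

### E.2 Lower bound for adaptive strategies

It suffices to treat $T=T_{\rm rev}$. Let $n=\lfloor q_0^{-1/4}\rfloor$ and $j=\lceil\theta L\rceil$, where $\theta>0$ is a small constant.

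A step with $k=0$ lowers $u$ by at most $C$ and does not raise $\ell$. Any other step multiplies $u$ by at least $e^{-C}$ and raises $\ell$ by at most $C$. Thus

$$u_i\ge u_0e^{-CJ_i}-Ci,\qquad \ell_i\le\ell_0+CJ_i.$$

For small $\theta$, the conditions $i\le n$ and $J_i<j$ therefore imply $q_i\le q_0^{7/8}$ and $(1-p_i)^{G-1}\ge q_0^{1/8}$. By Eq. (13), the next active group then contains a success with probability at most $q_0^{3/4}$. A union bound over the positions of the first $j$ such groups gives

$$\mathbb P(J_n\ge j)\le n^jq_0^{3j/4}\le e^{-\theta L^2/2}.$$

On $\{J_n<j\}$ we have $N>n$ and $\ell_n\le\ell_0+Cj-c(n-j)$, so $\pi_n\le e^{-L^2}$. To mature, the run must leave state $n$, and each group drawn there does so with probability $\pi_n$. Hence, for any possibly randomized stopping time $\tau\ge1$,

$$\mathbb P(T\le\tau)\le e^{-\theta L^2/2}+e^{-L^2}\,\mathbb E\min(T,\tau)\le2e^{-cL^2}\,\mathbb E\min(T,\tau).$$

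Apply this to each run conditionally on the earlier runs, and sum. A strategy with finite expected cost succeeds almost surely, so its expected cost is at least $e^{cL^2}/2$. □

## F General Learners

### F.1 Proof of Theorem 4

Put $U=q_0^{-d}$, $V_i=(q_0/q_i)^d\le1$, and $t_i=i/U$. By definition,

$$\mathbb E[V_i^n-V_{i+1}^n\mid\mathcal F_i]=U^{-1}\Phi_i(nd)V_i^{n-1}.\tag{29}$$

With $n=1$, hypothesis 1 gives $\mathbb E[(N-i)^+\mid\mathcal F_i]\le U/c$. Iterating Markov's inequality shows that $N/U$ has exponential tails, uniformly in $q_0$. Also $\Phi_i(nd)\le n\Phi_i(d)$. The expression in hypothesis 2 is thus at most $CN/U$, and it tends to zero in every $L^s$.

*Number of opportunities.* Define $m_{j,n}=U^{-1}\mathbb E\sum_{i<N}t_i^jV_i^n$. For $n\ge1$, Eq. (29) and the Cauchy–Schwarz inequality give

$$\mathbb E\sum_{i<N}t_i^j(V_i^n-V_{i+1}^n)=\Phi(nd)\,m_{j,n-1}+o(1).$$

Sum the left side by parts, using $V_N\le(q_0/q_I)^d\to0$. It equals $1+o(1)$ if $j=0$, and $j\,m_{j-1,n}+o(1)$ if $j\ge1$. Induction gives

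$$\mathbb E(N/U)^n=n\,m_{n-1,0}+o(1)\longrightarrow\frac{n!}{\Phi(d)\Phi(2d)\cdots\Phi(nd)}.$$

By Eq. (4) applied to $d\xi$, we conclude that $N/U\Rightarrow I=\int_0^\infty e^{-d\xi_s}ds$.

*Depth.* The martingale part of $\ell_{i\wedge N}$ has second moment at most $C\mathbb EN=O(U)$. Doob's inequality and hypothesis 2 give $\max_{i\le N}|\ell_i+\mu i|=o_{\mathbb P}(U)$. Hence $-\log p_{\min}=\mu N+o_{\mathbb P}(U)$.

*Time.* Given $\mathcal F_i$, the probability that $\pi_iH_i\notin[U^{-2},U^2]$ is at most $2U^{-2}$. The probability that this happens for some $i<N$ is at most $2U^{-2}\mathbb EN\to0$. Since $\max_{i<N} H_i\le T\le N\max_{i<N} H_i$, hypothesis 3 gives $\log T=-\gamma\log p_{\min}+O_{\mathbb P}(L)$. This proves Eq. (11).

Finally, if $\Lambda$ is the Lévy measure of $\xi$, then

$$\operatorname{Var}I=\frac{2\Phi(d)-\Phi(2d)}{\Phi(d)^2\Phi(2d)}=\frac{\int(1-e^{-d\cdot y})^2\,\Lambda(\mathrm dy)}{\Phi(d)^2\Phi(2d)}.$$

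This vanishes exactly when $\Lambda=0$. □

### F.2 An acceptance-based learner

Fix $\eta$, $a>0$, and an integer $d\ge1$. Call each group containing an $X$ sample an opportunity, and update $\ell$ as in Eq. (2). At each opportunity, draw $d$ further conditional samples. Raise $h$ by $a(1-q)$ if all of them succeed, and leave it unchanged otherwise. For $d=2$ this is the $\delta=3$ variant described by Anonymous (2027).

Hypotheses 1 and 3 hold with $\gamma=1$. Moreover $\Phi_i(\theta)\to1-e^{-a\theta}$ as $q_i\to0$, and $\mu_i=\rho a_-+O(p_i+q_i)$. Fix a small $x>0$. By Eq. (29), the expected number of indices $i<N$ with $q_i>x$ is at most $x^{-d}/c$. For hypothesis 2, it remains to control $p_i$.

For fixed $n$, the first $n$ opportunities contain no success with probability tending to one. While no success has occurred, $\ell$ does not increase, and each opportunity lowers it by at least $c$ with probability at least $c$. For large $n$, we therefore have $p_n\le x^2$ with probability at least $1-x-o(1)$.

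While $p_i,q_i\le x$, the process $e^{\ell_i}$ is a supermartingale. By the maximal inequality, $p_i$ then stays below $x$ until $q_i$ exceeds $x$, except with probability $O(x)$. Letting $q_0\to0$ and then $x\to0$ verifies hypothesis 2. Theorem 4 gives

$$q_0^d\log T\Rightarrow\rho a_-\int_0^\infty e^{-da\,\Pi(s)}\,ds,$$

which is nondegenerate for every $d\ge1$.
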